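# Uniqueness and Motion Edges in Total Variation Optical Flow Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $L^1$-$L^2$-TV model of optical flow for smooth images in dimension $d\ge2$, with the Frobenius total variation, a positive $L^2$ weight and no further penalization. Although the data term sees only one component of the flow, the minimizer is unique whenever the gradient and the Hessian of the image have full joint rank outside an $\mathcal H^{d-1}$-null set. Moreover, the singular part of the derivative of every minimizer is a superposition of minimal hypersurfaces, on each of which a fixed directional derivative of the image vanishes. In the plane these are straight segments running from boundary to boundary. For a generic smooth image the flow is therefore unique and belongs to $W^{1,1}$, and in the plane it is continuous. Two explicit examples show that uniqueness and continuity can fail for special smooth images.

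## 1 Introduction

We investigate how total variation regularization fills in the components of a motion field that the data do not see. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded, simply connected Lipschitz domain. Throughout, the data are $a\in C^2(\overline\Omega)^m$ and $g\in C^2(\overline\Omega)$. The weights satisfy $\alpha_1,\alpha_2\ge0$, $\alpha_1+\alpha_2>0$ and $\lambda>0$. For $\gamma_1,\gamma_2\ge0$ we minimize

$$E(u):=\int_\Omega \alpha_1\varphi_{\gamma_1}(a\cdot u-g)+\frac{\alpha_2}{2}(a\cdot u-g)^2\,dx+\lambda\int_\Omega\varphi_{\gamma_2}(|Du|)\tag{1}$$

over $BV(\Omega)^m$. Here $|\cdot|$ is the Frobenius norm and $\varphi_\gamma$ is the Huber function, with $\varphi_0=|\cdot|$. This is the $L^1$-$L^2$-TV model of Hilb, Langer and Alkämper [16] with the operator $Tu=a\cdot u$. In optical flow estimation $m=d$ and $a=\nabla f$, where $f$ is one of the two images.

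The operator $T$ annihilates every field orthogonal to $a$, which is known as the aperture problem. The analysis in [16] therefore adds a penalty $\frac\beta2\|Su\|_{L^2}^2$ with $S\in\{I,\nabla\}$ and assumes that the quadratic part of the energy is coercive. We ask what happens for $\beta=0$. Are the invisible components of the flow determined by the model, and where can they jump?

For the quadratic model of Horn and Schunck [18], Schnörr [20] proved uniqueness when the partial derivatives of $f$ are linearly independent. Existence for total variation models is studied in [8, 17], and models with strictly convex regularizers and additional terms are treated in [4, 12]. Burger, Dirks and Frerking [8, Section 3.1] note that an $L^2$ data term determines $\nabla f\cdot u$, and that uniqueness of $u$ itself is not to be expected.

Concerning edges, denoising creates no new jumps. This was shown in the scalar case in [9] and extended by Valkonen [21] and by Chambolle and Łasica [10], who cover the vectorial total variation. The inclusion theorem in [10] needs a strictly convex data term, and so does not control jumps orthogonal to $a$.

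In this paper we answer both questions for smooth data and $\alpha_2>0$. Let

$$Z:=\{x\in\Omega:\ a(x),\partial_1a(x),\dots,\partial_da(x)\text{ do not span }\mathbb R^m\}.\tag{2}$$

For $a=\nabla f$, this is the set where the Hessian of $f$ has a null vector orthogonal to $\nabla f$. We prove the following.

- If $\mathcal H^{d-1}(Z)=0$, then the minimizer is unique (Theorem 4.1). Schnörr's condition alone does not suffice (Example 6.1).
- The singular part $D^su$ of any minimizer is a superposition of minimal hypersurfaces without boundary in $\Omega$, smooth if $d\le7$. Each has a constant jump direction $e$, and $a\cdot e=0$ on it (Theorem 5.1). On a planar rectangle they are axis-parallel segments crossing the whole image (Corollary 5.1). Such edges occur even for analytic data (Example 6.2).
- For a generic smooth image $f$ and every $g\in C^2(\overline\Omega)$, the flow is unique and lies in $W^{1,1}$. If $d=2$, it is continuous (Theorem 6.1).

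Thus, for generic smooth images, the model resolves the aperture problem but produces no motion discontinuities. Steep transitions, which look like edges on a pixel grid, are not excluded. For $\alpha_2=0$ we obtain less: a minimizer is determined by $a\cdot u$ if $\mathcal H^{d-1}(Z)=0$, and $D^su$ still decomposes into hypersurfaces with constant jump direction.

The proofs rest on a Sobolev estimate for the dual variable with respect to the measure $|Du|$. We derive it by inner variations in the spirit of [10, 21]. Differentiability of dual solutions and its use for uniqueness are known for elliptic integrands of linear growth, see [6, 7]. We apply the estimate in two renormalization arguments, which borrow from the commutator technique of DiPerna and Lions [11]. One of them shows that $D^su$ is itself a gradient. For scalar functions of least gradient, decompositions of this kind are due to Górny [14] and Backus [5]. They rely on level sets, which are not available for vector fields.

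Section 2 collects existence and duality. The estimate for the dual variable is derived in Sect. 3. Uniqueness is treated in Sect. 4 and motion edges in Sect. 5. Section 6 contains the result for generic images and the two examples.

## 2 Preliminaries

### 2.1 Basic Terminology

Gradients are $m\times d$ matrices, and $\operatorname{div}$ and $\operatorname{curl}$ act on rows. For $p\in\mathbb R^d$ and a matrix $P$ we put $(p\wedge P)_{\alpha ik}:=p_iP_{\alpha k}-p_kP_{\alpha i}$, so that $\operatorname{curl}=\nabla\wedge$. For $v\in BV(\Omega)^m$ we write $Dv=\nabla v\,\mathcal L^d+D^sv$. We refer to [3] for the calculus in $BV$. The letter $C$ denotes constants that do not depend on the approximation parameters.

The Huber function is $\varphi_\gamma(t)=t^2/(2\gamma)$ for $|t|<\gamma$ and $\varphi_\gamma(t)=|t|-\gamma/2$ otherwise. Dividing (1) by $\lambda$, we assume $\lambda=1$ and abbreviate

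$$\gamma:=\gamma_2,\qquad \psi(t):=\alpha_1\varphi_{\gamma_1}(t)+\tfrac{\alpha_2}2t^2,\qquad \varphi_\gamma(|Dv|):=\varphi_\gamma(|\nabla v|)\mathcal L^d+|D^sv|.$$

Let $R(v):=\int_\Omega\varphi_\gamma(|Dv|)$. We use two standard facts.

First, $v\mapsto\int_\Omega\zeta\,\varphi_\gamma(|Dv|)$ is lower semi-continuous in $L^1$ for bounded continuous $\zeta\ge0$. Second, by extension and mollification, every $v\in BV(\Omega)^m$ is an $L^1$-limit of fields $v_j\in C^\infty(\overline\Omega)^m$ with $R(v_j)\to R(v)$. If $v\in L^2$, the convergence can be taken in $L^2$.

Finally, if $|Q|\le1$ and $M:=\max\{\gamma,|P|\}>0$, then

$$\varphi_\gamma(|P|)+\tfrac\gamma2|Q|^2-Q:P\ \ge\ \tfrac M2\,|Q-P/M|^2 .\tag{3}$$

Indeed, the two sides differ by $\frac12(M-\gamma)(1-|Q|^2)$.

### 2.2 Existence and Dualization

**Proposition 2.1** *The functional $E$ has a minimizer in $BV(\Omega)^m$, and every minimizer is bounded.*

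The proof is given in Appendix A.

**Proposition 2.2** *There are $q\in L^\infty(\Omega)$ and $z\in L^\infty(\Omega)^{m\times d}$ with $|z|\le1$ and*

$$\int_\Omega z:\nabla v+q\,a\cdot v\,dx=0\qquad\text{for all }v\in W^{1,1}(\Omega)^m,\tag{4}$$

*with the following properties. The gap*

$$\mathcal G(v):=R(v)+\int_\Omega\tfrac\gamma2|z|^2+q\,a\cdot v\,dx$$

*is non-negative for $v\in BV(\Omega)^m\cap L^2(\Omega)^m$. For such $v$ and $\zeta\in C_c^\infty(\Omega;[0,1])$,*

$$\mathcal G(v)\ge\int_\Omega\zeta\,\varphi_\gamma(|Dv|)+\int_\Omega\tfrac\gamma2\zeta|z|^2+v\cdot\operatorname{div}(\zeta z)\,dx.\tag{5}$$

*Every minimizer $u$ satisfies $\mathcal G(u)=0$ and $q\in\partial\psi(a\cdot u-g)$ a.e.*

*Proof* By Proposition 2.1 and smooth approximation, $\min E=\inf_{H^1}E$. We apply Fenchel duality [13, Remark III.4.2] to the operator $v\mapsto(a\cdot v,\nabla v)$ from $H^1$ to $L^2\times L^2$, on which the integral functional is convex and continuous. This gives $q\in L^2$ and $z$ with $|z|\le1$ such that (4) holds for $v\in H^1$ and

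$$\min E=-\int_\Omega\psi^*(q)+qg+\tfrac\gamma2|z|^2\,dx.$$

For smooth $v$ we have

$$\mathcal G(v)=\int_\Omega\varphi_\gamma(|\nabla v|)+\tfrac\gamma2|z|^2-z:\nabla v\,dx,$$

and the integrand is non-negative by (3). Inserting $\zeta$ and integrating by parts gives (5). Both $\mathcal G\ge0$ and (5) extend to $BV\cap L^2$ by approximation and lower semi-continuity.

With $r:=a\cdot v-g$ we have

$$E(v)-\min E=\int_\Omega\psi(r)+\psi^*(q)-qr\,dx+\mathcal G(v).$$

Both terms are non-negative, so both vanish for a minimizer. Since minimizers are bounded, so is $q$. Hence (4) extends to $W^{1,1}$. □

We fix such a pair $(q,z)$, which serves all minimizers, and extend $z$ by zero to $\mathbb R^d$. Note that $\operatorname{div}z=qa$ in $\Omega$.

## 3 Regularity of the Dual Variable

For a minimizer $u$ we define

$$M:=\max\{\gamma,|\nabla u|\},\qquad \mu=\mu_u:=M\mathcal L^d+|D^su|,\qquad Du=\xi\mu .$$

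Then $|\xi|\le1$, with equality $|D^su|$-a.e. and a.e. on $\{M>\gamma\}$.

**Theorem 3.1** *Let $u$ be a minimizer and $K\subset\Omega$ be compact. Then for all $\varepsilon>0$,*

$$\int_K\frac1{|B_\varepsilon|}\int_{B_\varepsilon(x)}|z(y)-\xi(x)|^2\,dy\,d\mu(x)\le C\varepsilon^2.\tag{6}$$

*If $\alpha_2>0$, then also $a\cdot u\in H^1_{\rm loc}(\Omega)$.*

*Proof* It suffices to consider small $\varepsilon$. Choose $\zeta,\eta\in C_c^\infty(\Omega;[0,1])$ with $\zeta=1$ near $K$ and $\eta=1$ near $\operatorname{spt}\zeta$. For small $h\in\mathbb R^d$ the map $\Theta_h(x):=x+\eta(x)h$ is a diffeomorphism of $\Omega$. Its Jacobian is $J_h=1+h\cdot\nabla\eta$. For any function $v$ we write $v_h:=v\circ\Theta_h^{-1}$, and we put $r:=a\cdot u-g$.

A change of variables gives

$$R(u_h)=\int_\Omega\varphi_\gamma(|\nabla u\,(\nabla\Theta_h)^{-1}|)J_h\,dx+\int_\Omega|\xi(\nabla\Theta_h)^{-1}|J_h\,d|D^su|.$$

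Away from the origin, $P\mapsto\varphi_\gamma(|P|)$ is $C^{1,1}$. The function and its first two derivatives are bounded by $|P|$, $1$ and $C/|P|$, respectively. Hence the two integrands have second derivatives in $h$ bounded by $C|\nabla u|$ and $C$. It follows that

$$R(u_h)+R(u_{-h})-2R(u)\le C|h|^2.$$

For the data term we use the identity

$$\begin{aligned}a\cdot(u_h+u_{-h}-2u)={}&(r_h+r_{-h}-2r)+(g_h+g_{-h}-2g)\\&+(2a-a_h-a_{-h})\cdot u+\sum_\pm(a-a_{\pm h})\cdot(u_{\pm h}-u).\end{aligned}$$

The last three terms are $O(|h|^2)$ in $L^1$, because $a,g\in C^2$ and $\|u_{\pm h}-u\|_{L^1}\le C|h|$. Since $q\in\partial\psi(r)$,

$$q(r_{\pm h}-r)\le\psi(r_{\pm h})-\psi(r)-\tfrac{\alpha_2}2|r_{\pm h}-r|^2 .$$

Further, $\int_\Omega\psi(r_h)+\psi(r_{-h})-2\psi(r)\,dx=0$ because $J_h+J_{-h}=2$. Using $q\in L^\infty$, $\mathcal G(u)=0$ and $\mathcal G(u_{-h})\ge0$, we obtain

$$\mathcal G(u_h)+\tfrac{\alpha_2}2\|r_h-r\|_{L^2}^2\le C|h|^2.\tag{7}$$

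Since $r_h=r(\cdot-h)$ near $K$, this proves the second assertion.

Now apply (5) to $u_h$ with the cut-off $\zeta(\cdot-h)$ and translate. Together with (7) this gives

$$\int_\Omega\zeta\,\varphi_\gamma(|Du|)+\int_\Omega\tfrac\gamma2\zeta|z(\cdot+h)|^2+u\cdot\operatorname{div}(\zeta z(\cdot+h))\,dx\le C|h|^2 .$$

Let $\kappa$ be a standard mollifier that is positive exactly on $B_1$. We average the last inequality against $\kappa_{2\varepsilon}(h)$. The averaged field is smooth, so we may integrate by parts. On the absolutely continuous part we use (3). On the singular part we use $1-Q:\xi\ge\frac12|Q-\xi|^2$ for $|Q|\le1=|\xi|$. The result is

$$\frac12\int_\Omega\zeta(x)\int\kappa_{2\varepsilon}(h)\,|z(x+h)-\xi(x)|^2\,dh\,d\mu(x)\le C\varepsilon^2 .$$

Since $\kappa_{2\varepsilon}\ge c\,\varepsilon^{-d}$ on $B_\varepsilon$, estimate (6) follows. □

**Corollary 3.1** *Let $z_j:=\kappa_{2^{-j}}*z$. For every minimizer $u$ and compact $K\subset\Omega$,*

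$$\|z_j-\xi\|_{L^2(K,\mu)}\le C2^{-j},\qquad\|\nabla z_j\|_{L^2(K,\mu)}\le C.\tag{8}$$

*In particular $z_j\to\xi$ holds $\mu$-a.e.*

*Proof* Both $z_j(x)-\xi(x)$ and $\nabla z_j(x)$ are integrals of $z(y)-\xi(x)$, against the kernel and its gradient, respectively. Apply Jensen's inequality and (6). □

From now on we choose the representative of $z$ that equals $\lim z_j$ wherever this limit exists. Then $Du=z\mu_u$ for every minimizer $u$.

## 4 Uniqueness

The difference $w$ of two minimizers satisfies $Dw=z\sigma$ with a signed measure $\sigma$. If $\sigma$ had one sign, testing (4) with $w$ would finish the proof. We show that away from $Z$ the sign can be removed: multiplying $w$ by the sign of the density of $\sigma$ creates no jumps.

**Theorem 4.1** *Assume $\mathcal H^{d-1}(Z)=0$. Then two minimizers $u,v$ with $a\cdot u=a\cdot v$ coincide. In particular, the minimizer is unique if $\alpha_2>0$.*

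*Proof* The last claim follows from the first, since $\psi$ is strictly convex for $\alpha_2>0$. Let $w:=u-v$, which is bounded, and write

$$\sigma:=\mu_u-\mu_v=s\,\mathcal L^d+\sigma^s .$$

Then $\nabla w=sz$ and $D^sw=z\sigma^s$. Both $z_j\to z$ and the gradient bound in (8) hold with respect to $\mu_u+\mu_v\ge|\sigma|$.

*Step 1: the sign of $s$.* Put $Y:=z^{T}a$, $b:=(\nabla a)^Tw$ and $k:=-Y\cdot b$. Differentiating $a\cdot w=0$ gives

$$sY=-b\quad\text{a.e.},\qquad Y=0\quad|\sigma^s|\text{-a.e.}\tag{9}$$

Hence $ks=|b|^2$ a.e. Let $K$ be a compact subset of the open set $\Omega\setminus Z$. By (2) and $a\cdot w=0$ we have $c|w|\le|b|\le C|w|$ on $K$, with $c>0$. Therefore

$$|w|^2+|w||Y||s|\le C|k||s|\qquad\text{a.e. in }K.\tag{10}$$

On $\{w\ne0\}\setminus Z$ we have $ks>0$ a.e., and on $\{w=0\}$ we have $sz=\nabla w=0$ a.e. Since $Z$ is a Lebesgue null set,

$$\operatorname{sgn}(k)\nabla w=|s|z\qquad\text{a.e. in }\Omega .$$

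*Step 2: renormalization.* We claim that $\tilde w:=\operatorname{sgn}(k)\,w$ satisfies

$$D\tilde w=\operatorname{sgn}(k)\nabla w\,\mathcal L^d\qquad\text{in }\Omega\setminus Z.\tag{11}$$

Let $\chi\in C^1(\mathbb R)$ be odd, with $\chi(t)=1$ for $t\ge1$. Put $Y_j:=z_j^Ta$ and $c_j:=-(\nabla a)Y_j$. Then $c_j$ is $C^1$, with

$$|c_j|\le C|Y_j|,\qquad|\nabla c_j|\le C(1+|\nabla z_j|).$$

Moreover $k_j:=c_j\cdot w\to k$ a.e. For $\delta>0$ consider

$$W_j:=w\,\chi(k_j/\delta)=F_j(x,w(x)),\qquad F_j(x,y):=y\,\chi(c_j(x)\cdot y/\delta).$$

Since $|\chi(t)|\le C|t|$, we have $|\nabla_yF_j|\le C|c_j|/\delta$ for $|y|\le\|w\|_{L^\infty}$. The chain rule in $BV$ [3, Theorem 3.96], (9) and dominated convergence give

$$|D^sW_j|(K)\le\frac C\delta\int_K|Y_j|\,d|\sigma^s|\to0\qquad(j\to\infty).$$

For the absolutely continuous part we have

$$\nabla W_j=\chi(k_j/\delta)\nabla w+R_j,\qquad R_j:=\delta^{-1}\chi'(k_j/\delta)\,w\otimes\nabla k_j .$$

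Here $|\nabla k_j|\le C|Y_j||s|+C(1+|\nabla z_j|)|w|$. By (10), a.e. in $K$,

$$|R_j|\le\frac C\delta\,1_{\{|k_j|<\delta\}}\Big(|Y_j-Y|+(1+|\nabla z_j|)|k|\Big)|s| .$$

The term with $|Y_j-Y|$ tends to zero in $L^1(K)$. For the other term we use the Cauchy–Schwarz inequality, (8) and the reverse Fatou lemma. This yields

$$\limsup_{j\to\infty}\int_K|R_j|\,dx\le\frac C\delta\Big(\int_{\{|k|\le\delta\}}k^2|s|\,dx\Big)^{1/2}\le C\Big(\int_{\{0<|k|\le\delta\}}|s|\,dx\Big)^{1/2}.$$

The right-hand side tends to zero with $\delta$. Letting first $j\to\infty$ and then $\delta\to0$ proves (11).

*Step 3: conclusion.* Since $\mathcal H^{d-1}(Z)=0$, almost every line parallel to a coordinate axis misses $Z$. The characterization of Sobolev functions by absolute continuity on lines shows that $\tilde w\in W^{1,1}(\Omega)^m$, with $\nabla\tilde w=|s|z$. As $a\cdot\tilde w=0$, equation (4) gives

$$\int_\Omega|s||z|^2\,dx=0.$$

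Thus $sz=0$ a.e., and $b=0$ a.e. by (9). Since $w$ is orthogonal to $a$ and to all $\partial_ia$, it vanishes a.e. outside $Z$. □

As a consequence, the penalty and the Huber smoothing used in [16] can be removed in any order, and the limit does not depend on the choice of $S$.

**Corollary 4.1** *Let $\alpha_2>0$ and $\mathcal H^{d-1}(Z)=0$, and let $S\in\{I,\nabla\}$. Let $u_n$ minimize the sum of $\frac{\beta_n}2\|Su\|_{L^2}^2$ and the energy (1) with Huber parameters $\gamma_1^n,\gamma_2^n$. If $\beta_n\to0$ and $\gamma_i^n\to\gamma_i$, then $u_n$ converges in $L^1$ to the minimizer of $E$.*

*Proof* Since $|\varphi_\gamma-\varphi_{\gamma'}|\le|\gamma-\gamma'|/2$, comparison with smooth fields shows that $(u_n)$ is a minimizing sequence for $E$. The components of $a$ are linearly independent because $Z\ne\Omega$. Hence $(u_n)$ is bounded in $BV$, see Appendix A. Every $L^1$-accumulation point is a minimizer, and Theorem 4.1 applies. □

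## 5 Motion Edges

In this section $u$ is any minimizer, and no assumption is made on $Z$.

### 5.1 The Singular Part is Curl-Free

For $N\ge2$ let $\chi_N\in C^1([0,\infty))$ vanish on $[0,N]$, equal $1$ on $[N^2,\infty)$, and satisfy $0\le t\chi_N'(t)\le2/\log N$.

**Lemma 5.1** *For every ball $B\Subset\Omega$,*

$$\big|\operatorname{curl}\big(D^su+\chi_N(M)\nabla u\,\mathcal L^d\big)\big|(B)\le\frac C{\log N}.\tag{12}$$

*In particular $\operatorname{curl}D^su=0$ in $\Omega$.*

*Proof* Let $\rho(x):=c\exp(-\sqrt{1+|x|^2})$ have integral one, and let $\rho_\varepsilon:=\varepsilon^{-d}\rho(\cdot/\varepsilon)$. Then $|\nabla\rho_\varepsilon|\le\rho_\varepsilon/\varepsilon$. Define

$$M_\varepsilon(y):=\int_B\rho_\varepsilon(y-x)\,d\mu(x),\qquad F_\varepsilon(y):=\int_B\rho_\varepsilon(y-x)\xi(x)\,d\mu(x),$$

$$I_\varepsilon(y):=\frac1\varepsilon\int_B\rho_\varepsilon(y-x)\,|z(y)-\xi(x)|\,d\mu(x).$$

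We have $\rho\le C\sum_{n\ge1}\exp(-n)1_{B_n}$. Applying (6) with the radii $n\varepsilon$ and the Cauchy–Schwarz inequality gives

$$\|I_\varepsilon\|_{L^1}\le C\sum_{n\ge1}n^{d+1}\exp(-n)\le C.$$

Since $\operatorname{curl}Du=0$ and $\rho$ decays exponentially, $\operatorname{curl}F_\varepsilon\to0$ locally uniformly in $B$.

The definitions give

$$|F_\varepsilon-M_\varepsilon z|\le\varepsilon I_\varepsilon,\qquad|\nabla M_\varepsilon|\le M_\varepsilon/\varepsilon,\qquad|\nabla M_\varepsilon\wedge z-\operatorname{curl}F_\varepsilon|\le CI_\varepsilon .$$

Writing $F_\varepsilon=M_\varepsilon z+(F_\varepsilon-M_\varepsilon z)$, we obtain

$$|\nabla M_\varepsilon\wedge F_\varepsilon|\le CM_\varepsilon\big(I_\varepsilon+|\operatorname{curl}F_\varepsilon|\big).$$

Consequently

$$|\operatorname{curl}(\chi_N(M_\varepsilon)F_\varepsilon)|\le\frac C{\log N}I_\varepsilon+C|\operatorname{curl}F_\varepsilon| .$$

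As $\varepsilon\to0$, the fields $F_\varepsilon$ converge to $Du$ in the sense of distributions in $B$. The fields $(1-\chi_N(M_\varepsilon))F_\varepsilon$ are bounded by $N^2$. By Lebesgue differentiation they converge a.e. in $B$ to $(1-\chi_N(M))\nabla u$. Subtracting the two limits proves (12). Letting $N\to\infty$ gives the last claim. □

By Alberti's rank-one theorem [1] we have $\xi=e\otimes\nu$ for $|D^su|$-a.e. point, with unit vectors $e(x)\in\mathbb R^m$ and $\nu(x)\in\mathbb R^d$. We normalize $e$ so that its first non-zero coordinate is positive. Then $e$ is a Borel function of $\xi\xi^T=e\otimes e$.

**Lemma 5.2** *For every bounded Borel function $\phi$ on the unit sphere of $\mathbb R^m$, the measure $\phi(e)\,\nu\,|D^su|$ is curl-free.*

*Proof* By (8), along a subsequence $\partial_iz_j\rightharpoonup L_i$ in $L^2_{\rm loc}(|D^su|)$. Let $\Psi:\mathbb R^{m\times d}\to\mathbb R^{m\times m}$ be $C^1$. We apply the product rule to $\Psi(z_j)D^su$, use Lemma 5.1 and let $j\to\infty$. This gives

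$$\operatorname{curl}(\Psi(\xi)D^su)_{\cdot\,ik}=\big(\nu_k\,\Psi'(\xi)[L_i]-\nu_i\,\Psi'(\xi)[L_k]\big)e\;|D^su|.\tag{13}$$

First take $\Psi(P)=PP^T$. With $y_i:=L_i\nu$ we have

$$\Psi'(\xi)[L_i]=Q_i:=y_i\otimes e+e\otimes y_i,\qquad Q_ie=(I+e\otimes e)y_i.$$

Since $\Psi(\xi)\xi=\xi$, the left-hand side of (13) vanishes. As $I+e\otimes e$ is invertible, we obtain $\nu_ky_i=\nu_iy_k$. Hence $\nu_kQ_i=\nu_iQ_k$.

Next take $\Psi(P)=\theta(PP^T)I$ with a scalar function $\theta\in C^1$. Then $\Psi'(\xi)[L_i]=(\theta'(e\otimes e):Q_i)I$, so the right-hand side of (13) vanishes. Thus $\theta(e\otimes e)D^su$ is curl-free. By approximation this holds for all bounded Borel functions $\theta$. The claim follows from

$$\phi(e)\nu|D^su|=\sum_\alpha\phi(e)e_\alpha D^su_\alpha .\qquad\square$$

### 5.2 Decomposition into Hypersurfaces

We recall the regularity theory for almost minimal boundaries [19, Theorems 21.8 and 28.1]. Suppose that

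$$\operatorname{Per}(U;O)\le\operatorname{Per}(U';O)+\Lambda|U\triangle U'|\qquad\text{whenever }U\triangle U'\Subset O\Subset\Omega.$$

Then $\Omega\cap\operatorname{spt}|D1_U|$ is a $C^1$ hypersurface outside a relatively closed singular set. The singular set is empty for $d\le7$ and has Hausdorff dimension at most $d-8$ otherwise.

For $d=2$, a *chord* is a connected component of the intersection of $\Omega$ with a line.

**Theorem 5.1** *There are a finite Borel measure $\pi$ on the unit sphere of $\mathbb R^m$ and sets $U_{e,t}\subset\Omega$ such that*

$$D^su=\int\!\!\int_{\mathbb R}e\otimes D1_{U_{e,t}}\,dt\,d\pi(e),\qquad|D^su|=\int\!\!\int_{\mathbb R}|D1_{U_{e,t}}|\,dt\,d\pi(e).\tag{14}$$

*For $\pi$-a.e. $e$ and a.e. $t$, the relatively closed, possibly empty set $\Sigma_{e,t}:=\Omega\cap\operatorname{spt}|D1_{U_{e,t}}|$ has the following properties.*

(i) *It is a $C^1$ hypersurface without boundary, outside a singular set as above.*

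(ii) *If $\alpha_2>0$, then $a\cdot e=0$ on $\Sigma_{e,t}$, and its regular part is a smooth minimal hypersurface. If moreover $d=2$, its connected components are chords.*

*Proof* Let $\pi$ be the image of $|D^su|$ under $x\mapsto e(x)$. We disintegrate $|D^su|=\int\mu^e\,d\pi(e)$, where $\mu^e$ is concentrated on $\{x:e(x)=e\}$. Apply Lemma 5.2 to a countable dense family of test functions. It shows that $\nu\mu^e$ is curl-free for $\pi$-a.e. $e$. Since $\Omega$ is simply connected, $\nu\mu^e=Dv^e$ for a scalar function $v^e\in BV_{\rm loc}(\Omega)$.

The coarea formula for $U_{e,t}:=\{v^e>t\}$ now gives (14). It also shows that $D1_{U_{e,t}}=\nu|D1_{U_{e,t}}|$ for a.e. $t$.

By (14), a property that holds $|D^su|$-a.e. also holds $|D1_{U_{e,t}}|$-a.e., for a.e. $e$ and a.e. $t$. Fix such a pair and write $U=U_{e,t}$ and $\Sigma=\Sigma_{e,t}$. By Corollary 3.1, the smooth fields $X_j:=z_j^Te$ converge to $\nu$ for $|D1_U|$-a.e. point. They satisfy $|X_j|\le1$ and

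$$\operatorname{div}X_j\to H:=q\,a\cdot e\qquad\text{in }L^1_{\rm loc}(\Omega).$$

Let $U\triangle U'\Subset O\Subset\Omega$. Integrating $X_j$ against $D1_U-D1_{U'}$ and letting $j\to\infty$ gives

$$\operatorname{Per}(U;O)\le\operatorname{Per}(U';O)+\int_\Omega(1_{U'}-1_U)H\,dx.\tag{15}$$

Since $H$ is bounded, (i) follows.

Let $\alpha_2>0$. By Theorem 3.1 we have $(D^su)^Ta=D^s(a\cdot u)=0$. Hence $a\cdot e=0$ holds $|D1_U|$-a.e., and by continuity on all of $\Sigma$. Therefore $|H|\le C\operatorname{dist}(\cdot,\Sigma)$ locally.

Deform $U$ for time $\tau$ along a smooth vector field with compact support in $\Omega$. The symmetric difference with $U$ has measure $O(\tau)$ and lies within distance $O(\tau)$ of $\Sigma$. So the integral in (15) is $O(\tau^2)$, and the first variation of the perimeter vanishes. The regular part of $\Sigma$ is thus a $C^1$ weak solution of the minimal surface equation, and hence smooth.

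For $d=2$ the set $\Sigma$ is locally a straight segment and is relatively closed in $\Omega$. Its components are therefore chords. □

### 5.3 The Planar Case

The natural boundary condition restricts the chords further.

**Corollary 5.1** *Let $d=2$, $\alpha_2>0$ and let $\Omega$ be convex. Then each chord in Theorem 5.1 (ii) meets $\partial\Omega$ orthogonally at both ends, at points where $\partial\Omega$ has a tangent. In particular, on a rectangle the chords are parallel to the sides, and on a triangle $D^su=0$.*

*Proof* Let $\Gamma$ be such a chord and put $X:=z^Te$. The normal $\nu$ is constant on $\Gamma$. Let $A$ be the part of $\Omega$ on the side to which $\nu$ points. We claim that

$$\int_AX\cdot\nabla\zeta+H\zeta\,dx=-\int_\Gamma\zeta\,d\mathcal H^1$$

for all smooth $\zeta$ vanishing near the endpoints of $\Gamma$.

For $\zeta\in C_c^\infty(\Omega)$ this follows from $X_j\to\nu$ a.e. on $\Gamma$. For $\zeta$ vanishing near $\overline\Gamma$ it is (4) with $v=\zeta1_Ae$. A partition of unity gives the claim. Letting $\zeta\to1$ boundedly with $\|\nabla\zeta\|_{L^1}\to0$, we obtain

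$$\mathcal H^1(\Gamma)+\int_AH\,dx=0.$$

Now let $\Gamma'$ be any chord and $A'$ one of its sides. Testing (4) with Lipschitz approximations of $1_{A'}e$ gives $\mathcal H^1(\Gamma')+\int_{A'}H\,dx\ge0$.

Move one endpoint of $\Gamma$ along $\partial\Omega$ by arc length $\tau$, in either direction. Since $|H|\le C\operatorname{dist}(\cdot,\Gamma)$, the new chord satisfies $\mathcal H^1(\Gamma')\ge\mathcal H^1(\Gamma)-C\tau^2$. Hence $\Gamma$ makes an angle of at least $90^\circ$ with both one-sided tangents. By convexity these two angles add up to at most $180^\circ$, so both are right angles. □

In the plane, the absence of a singular part also rules out isolated discontinuities.

**Proposition 5.1** *If $d=2$ and $D^su=0$, then $u$ has a representative that is continuous in $\Omega$.*

*Proof* Fix a point of $\Omega$, taken as the origin, and a ball $B\Subset\Omega$ around it. We first show that

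$$\lim_{r\to0}\frac1r\int_{B_r}|\nabla u|\,dx=0,\tag{16}$$

by the argument behind the monotonicity formula for varifolds [2].

Let $N>\max\{2,\gamma\}$ and $\omega:=\chi_N(M)M$. Then $\chi_N(M)\nabla u=\omega z$, and $|z|=1$ a.e. on $\{\omega\ne0\}$. Let $z_\alpha^\perp$ be the $\alpha$-th row of $z$ rotated by a right angle. The matrix $\Pi:=\sum_\alpha z_\alpha^\perp\otimes z_\alpha^\perp$ is positive semi-definite and has trace one on $\{\omega\neq0\}$.

Let $Y$ be a Lipschitz vector field with compact support in $B$ and $|Y|\le1$. Test the $\alpha$-th row of the curl in (12) with $(z_j)_\alpha^\perp\cdot Y$, sum over $\alpha$ and let $j\to\infty$. By (8) and the Cauchy–Schwarz inequality,

$$\Big|\int_B\omega\,\Pi:\nabla Y\,dx\Big|\le\frac C{\log N}+C\|\omega\|_{L^1}^{1/2}.$$

Choose $Y=\zeta\,x/\max\{r,|x|\}$, with a fixed cut-off $\zeta$ equal to one near the origin. The gradient of $x/\max\{r,|x|\}$ is positive semi-definite and equals $I/r$ in $B_r$. Hence, for small $r$,

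$$\frac1r\int_{B_r}\omega\,dx\le\frac C{\log N}+C\|\omega\|_{L^1}^{1/2}+C\|\omega\|_{L^1}.$$

The right-hand side is independent of $r$ and tends to zero as $N\to\infty$. Since $|\nabla u|\le\omega+N^2$, we obtain (16).

Let $k_0>0$. By (16) there are arbitrarily small $r$ for which the trace of $u$ on $\partial B_r$ stays within $k_0$ of one of its values $c$. For $k\ge k_0$, replace $u$ in $B_r$ by its projection onto the ball of radius $k$ around $c$. This preserves the trace and the $L^\infty$ bound. It therefore changes the data term by at most $CV(k)$, where

$$V(k):=|B_r\cap\{|u-c|\ge k\}|.$$

The argument of Appendix A now applies to $u-c$ on $B_r$, with the Sobolev inequality for functions with zero trace. It gives (18) with $p=2$ and a constant independent of $r$. Since $V(k_0)\le|B_r|$, we get $|u-c|\le2k_0$ a.e. in $B_r$ for small $r$. The essential oscillation of $u$ thus vanishes at every point. □

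## 6 Application to Optical Flow

We now take $m=d$ and let $a$ be the gradient of an image.

### 6.1 Generic Images

**Theorem 6.1** *Let $f\in C^\infty(\overline\Omega)$. For Lebesgue-a.e. polynomial $p$ of degree at most four, the following holds for $a=\nabla(f+p)$.*

*For all $g\in C^2(\overline\Omega)$, $\alpha_1,\gamma_1,\gamma_2\ge0$ and $\alpha_2,\lambda>0$, the functional $E$ has exactly one minimizer. It belongs to $W^{1,1}(\Omega)^d$, and it is continuous in $\Omega$ if $d=2$.*

*Proof* For a function $h$ with $\nabla h\ne0$ let $\mathcal K:=\operatorname{div}(\nabla h/|\nabla h|)$. In the space of third-order jets of $h$ at a point, consider

$$\mathcal S_1:=\{h=0,\ \nabla h=0\},\qquad\mathcal S_2:=\{h=0,\ \nabla h\ne0,\ \mathcal K=0,\ \nabla\mathcal K\parallel\nabla h\}.$$

Both sets are submanifolds of codimension $d+1$. This is clear for $\mathcal S_1$. At a jet in $\mathcal S_2$, rotate the coordinates so that $\nabla h$ is parallel to the last axis. The $d+1$ defining equations then have a triangular, invertible derivative with respect to $h$, $\partial_{11}h$ and $\partial_{11i}h$, $i<d$.

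Consider the map that sends $(x,e,p)$, with $x\in\Omega$ and $|e|=1$, to the jet of $h=\partial_e(f+p)$ at $x$. It is a submersion, because $\partial_e$ maps the polynomials of degree at most four onto those of degree at most three. By the transversality theorem [15, Chapter 2, §3], for a.e. $p$ the preimages of $\mathcal S_1$ and $\mathcal S_2$ in $\Omega\times\mathbb S^{d-1}$ are empty or submanifolds of dimension $d-2$. Their projections $Z_1,Z_2\subset\Omega$ are therefore $\mathcal H^{d-1}$-null.

We have $Z_1=Z$, so Theorem 4.1 gives uniqueness. Any smooth minimal hypersurface contained in a set $\{a\cdot e=0\}$ lies in $Z_1\cup Z_2$. Indeed, where $\nabla h\ne0$ it coincides locally with the level set $\{h=0\}$, so $\mathcal K$ and its tangential derivatives vanish on it. Hence no such hypersurface exists, and Theorem 5.1 gives $D^su=0$. Continuity for $d=2$ follows from Proposition 5.1. □

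### 6.2 Two Exceptional Images

In both examples $d=2$, $\alpha_1=\gamma_2=0$ and $\alpha_2=\lambda=1$. By convexity, $u$ is a minimizer if $q:=a\cdot u-g$ and some Lipschitz field $z$ with $|z|\le1$ satisfy (4) and $Du=z|Du|$.

**Example 6.1** (Non-uniqueness) Let $\Omega=(-3,3)\times(0,1)$. Let $b\in C^\infty(\mathbb R)$ be odd and non-decreasing, with $b=0$ on $[-1,1]$ and $b=1$ on $[2,\infty)$. Put

$$f=x_2+\int_0^{x_1}b(t)\,dt,\qquad a=(b(x_1),1).$$

The gradient of $f$ never vanishes, and its components are linearly independent. So the Horn–Schunck flow is unique.

Let $q=q(x_1)$ be smooth and supported in the intervals $(-3,-2)$, $(-1,1)$ and $(2,3)$. Let it have one sign on each of them, with integrals $-1/\sqrt2$, $\sqrt2$ and $-1/\sqrt2$, respectively. The curve

$$y(x_1):=\int_{-3}^{x_1}q(t)\,(b(t),1)\,dt$$

runs once around the triangle with vertices $0$, $(1,-1)/\sqrt2$ and $(1,1)/\sqrt2$. Hence $z:=y\otimes(1,0)$ satisfies $|z|\le1$ and (4).

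The smooth field $w:=(1,-b)/(1+|b|)$ is orthogonal to $a$. Its derivative is

$$w'=\frac{b'}{(1-b)^2}(1,-1)\ \text{ on }[-2,-1],\qquad w'=-\frac{b'}{(1+b)^2}(1,1)\ \text{ on }[1,2],$$

and zero elsewhere. Let $u:=w$ for $x_1\le0$ and $u:=(1,0)$ for $x_1\ge0$, and let $v:=u-w$. Both fields are smooth, with $Du=z|Du|$ and $Dv=z|Dv|$. For the smooth datum $g:=a\cdot u-q$ they are two different minimizers. Here $Z$ contains three strips.

**Example 6.2** (A motion edge from analytic data) Let $\Omega=(-\pi,\pi)\times(0,1)$ and

$$f=\exp(x_2)\cos x_1,\qquad g=-\tfrac12\exp(-x_2)-\tfrac\pi4\,\delta\exp(x_2).$$

We claim that for small $\delta>0$ the unique minimizer is

$$u=\delta\operatorname{sgn}(x_1)\,(1,0).$$

Put $\tau:=(\cos x_1,\sin x_1)$ and $n:=(-\sin x_1,\cos x_1)$. Then $a=\exp(x_2)n$ and $\partial_1a=-\exp(x_2)\tau$. So $Z=\emptyset$, and the minimizer is unique by Theorem 4.1. For $q:=a\cdot u-g$ we find

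$$qa=\Big(\tfrac12-\delta\exp(2x_2)\big(|\sin x_1|-\tfrac\pi4\big)\Big)n .$$

The function

$$Q(t):=\tfrac12(\sin|t|-|t|\cos t)-\tfrac\pi4(1-\cos t)$$

is $C^2$ and solves $Q''+Q=|\sin t|-\frac\pi4$ on $[-\pi,\pi]$. Both $Q$ and $Q'$ vanish at $0$ and $\pm\pi$. Define

$$\theta:=\cos^2(x_1/2)-\delta\exp(2x_2)Q(x_1),\qquad z:=(\theta\,\tau+\partial_1\theta\,n)\otimes(1,0).$$

Then $\operatorname{div}z=(\theta+\partial_1^2\theta)n=qa$, and the normal component of $z$ vanishes on $\partial\Omega$. Thus (4) holds. For small $\delta$,

$$|z|^2=\theta^2+(\partial_1\theta)^2\le\cos^2(x_1/2)+C\delta x_1^2\le1 .$$

Finally $z=(1,0)\otimes(1,0)$ on $\{x_1=0\}$, so $Du=z|Du|$. This proves the claim. As required by Theorem 5.1 and Corollary 5.1, the edge is a chord orthogonal to the boundary, and $\partial_1f$ vanishes on it.

We do not know whether Theorem 4.1 remains true when $Z$ is only a Lebesgue null set, or when $g$ is merely bounded.

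## A Proof of Proposition 2.1

*Existence.* Let $\mathcal N:=\{c\in\mathbb R^m:a\cdot c\equiv0\}$. Adding an element of $\mathcal N$ does not change $E$. So we may take a minimizing sequence $(u_n)$ whose means $c_n$ are orthogonal to $\mathcal N$.

By the Poincaré inequality, $u_n-c_n$ is bounded in $BV$. Since $\psi$ grows at least linearly, $a\cdot c_n$ is bounded in $L^1$, and hence $(c_n)$ is bounded. Compactness in $L^1$, Fatou's lemma and the lower semi-continuity of $R$ give a minimizer.

*Boundedness.* Let $u$ be a minimizer. For $k>0$ let $P_k$ be the projection onto the closed ball of radius $k$ in $\mathbb R^m$, and put

$$G_k(t):=\int_0^t(1-k/s)_+\,ds,\qquad V(k):=|\{|u|\ge k\}|.$$

For smooth $v$ we have, on $\{|v|>k\}$,

$$|\nabla P_k(v)|+|\nabla G_k(|v|)|\le\frac k{|v|}|\nabla v|+\Big(1-\frac k{|v|}\Big)|\nabla v|\le\varphi_\gamma(|\nabla v|)+\frac\gamma2 .$$

Approximation and lower semi-continuity yield

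$$R(P_k(u))+|DG_k(|u|)|(\Omega)\le R(u)+\tfrac\gamma2V(k).\tag{17}$$

The residual $a\cdot P_k(u)-g$ is a pointwise convex combination of $a\cdot u-g$ and $-g$. So the projection increases the data term by at most $CV(k)$. By minimality and (17),

$$|DG_k(|u|)|(\Omega)\le CV(k).$$

Let $p:=d/(d-1)$ and choose $k_0$ with $V(k_0)\le|\Omega|/2$. For $l>k\ge k_0$, the Sobolev–Poincaré inequality and $G_k(l)\ge(l-k)^2/(2l)$ give

$$\frac{(l-k)^2}{2l}\,V(l)^{1/p}\le CV(k).$$

With $k_n:=(2-2^{-n})k_0$ this becomes

$$V(k_{n+1})\le\big(C\,4^n\,V(k_n)/k_0\big)^p.\tag{18}$$

Since $p>1$, the usual De Giorgi iteration shows that $V(k_n)\to0$ as soon as $V(k_0)^{p-1}/k_0^p$ is small enough. This holds for large $k_0$, and then $|u|\le2k_0$ a.e. □
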